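# The Nelder–Mead Method from Random Starts: Stable and Almost Sure Non-Convergence of the Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galántai (2023) and Gugat (2026) proved that the vertices of the Nelder–Mead simplices converge almost surely to a common limit in models where the operations are drawn at random. We show that this conclusion can fail for the actual method, with standard coefficients and a random start. For every $n\ge4$ there are a nonconvex polynomial, whose only critical point is its global minimizer, and an open set of initial simplices from which the simplices stay bounded but never converge. Their diameters stay bounded away from zero, and no accumulation point is critical. If $n$ is divisible by 4, then for every initial simplex and every ball there is a $C^\infty$ function on which this happens for all translates of the simplex by points of the ball. In contrast, independent evaluation errors with a common continuous distribution force almost sure convergence of the vertices for every bounded measurable function, in every dimension.

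**Keywords:** Nelder–Mead simplex method; almost sure convergence; random initialization; moment of inertia

**MSC:** 65K10; 90C56; 37N40

## 1 Introduction

A basic question about the Nelder–Mead (NM) method [13] is whether its vertices converge to a common point; see [16, 6]. For strictly convex functions of two variables with bounded level sets, the diameters tend to zero [10]. If, in addition, the function is $C^2$ with positive definite Hessian and expansions are omitted, the vertices converge to the minimizer [9]. Examples of failure were given by Woods [15], McKinnon [12] and Galántai [4]. They rely on specially chosen initial simplices, so one may hope that a random start avoids such behaviour.

Galántai [5] proved almost sure convergence to a common limit in a model with independent random operations, and verified its hypothesis for $n\le6$. Gugat [7] removed the restriction on the dimension by means of an identity for the moment of inertia of the simplex. As he points out, these models ignore that the objective function selects the operations.

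We decide whether their conclusion holds for the method itself, with standard coefficients and exact arithmetic.

- **Random initial simplex.** For every $n\ge4$ there are a polynomial with a single critical point and an open set of initial simplices from which the run is bounded and does not converge (Theorem 5.1). No accumulation point is critical, and a sufficiently strict stopping test on the diameter is never met.
- **Random starting point.** Let $n$ be divisible by 4, and fix a simplex $S$ and a radius $R$, however large. There is a $C^\infty$ function, depending on $S$ and $R$, on which the same behaviour occurs from $x^0+S$ for *every* $|x^0|\le R$ (Theorem 6.1).
- **Random evaluation errors.** For bounded measurable functions and independent errors with a common continuous distribution, the vertices do converge almost surely (Theorem 7.1).

The functions in the first two results are nonconvex, and the degree of the polynomial is not explicit.

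We start from the observation in [7] that reflections act as isometries and expansions as rank-one dilations. Together with shrinks, they can approximate any volume-preserving affine map of the simplex. We use this to build a feedback controller into the objective function. Comparisons of function values measure the deviation of the simplex from a reference cycle, and the subsequent NM steps correct it.

Two ideas are borrowed from other fields. The commutators in Lemma 3.1 form one step of the Solovay–Kitaev construction [3]. Stabilizing an unstable cycle by overlapping branches is the principle behind the blenders of Bonatti and Díaz [2].

## 2 The Nelder–Mead method in affine form

We use the version of [10]. Put $N=n+1$, and let $f_1\le\dots\le f_N$ be the values at the vertices. Let $x_w$ be the worst vertex, $x_c$ the centroid of the others, and $X(\alpha)=x_c+\alpha(x_c-x_w)$. With $f_r=f(X(1))$, the vertex $x_w$ is replaced as follows:

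- if $f_1\le f_r<f_n$, by $X(1)$;
- if $f_r<f_1$, by $X(2)$ if $f(X(2))<f_r$, and by $X(1)$ otherwise;
- if $f_n\le f_r<f_N$, by $X(\frac12)$, provided that $f(X(\frac12))\le f_r$;
- if $f_r\ge f_N$, by $X(-\frac12)$, provided that $f(X(-\frac12))<f_N$.

If a proviso fails, the simplex shrinks by the factor $\frac12$ toward its best vertex. Ties are broken by any fixed rule that uses only labels and outcomes of comparisons.

The moment of inertia $\Phi$ is the sum of the squared distances of the vertices from their centroid. By [7, Theorem 4.1 and its proof], a shrink divides $\Phi$ by 4, and a step with coefficient $\alpha$ gives
$$\Phi'=\Phi+(\alpha^2-1)\tfrac nN|x_w-x_c|^2,\qquad\text{where }\tfrac nN|x_w-x_c|^2\le\Phi. \tag{1}$$
The same holds for the values of any linear function at the vertices.

Fix a regular simplex $\Delta$ with unit edges and vertices $v_0,\dots,v_n$ in a Euclidean space $E$. Let $b_0,\dots,b_n$ be the barycentric coordinates. We identify a labelled nondegenerate simplex with its *frame*, the affine bijection $S:E\to\mathbb R^n$ that maps $\Delta$ onto it.

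A step at vertex $j$ replaces $S$ by $ST_j(\alpha)$, where $T_j(\alpha)$ fixes the facet opposite $v_j$ and multiplies its normal by $-\alpha$ (cf. [7, Proposition 7.1]). A shrink composes $S$ with a homothety, and a relabelling composes it with a symmetry of $\Delta$. The points at which a prescribed sequence of steps evaluates $f$ are its *sites*.

In Sections 3–6 we assume $n\ge4$. Put $v_j^r=T_j(1)v_j$ and $v_j^c=T_j(\frac12)v_j$. For $i\ne j$,
$$b_i(v_j^r)=\tfrac2n,\quad b_i(v_j^c)=\tfrac3{2n},\quad |v_j^r-v_i|=1,\quad |v_j^c-v_i|^2=\rho^2:=\tfrac{5n-3}{8n}\in(\tfrac12,1).$$

## 3 Three building blocks

We first prescribe sequences of steps. Function values that make the method perform them are chosen in Section 5.

### 3.1 Gates

Let $i\ne j$ be nonzero labels. The rotation that fixes the other vertices and takes $v_i$ to $v_j$ has the angle $\theta=\arccos(1/n)$, and $\theta/\pi$ is irrational [14]. Let $J_{ij}$ be its generator, and let $z_l$ be the image of $v_i$ under the rotation by $l\theta$. Reflecting $z_l$ in the simplex that contains $z_l$ and $z_{l+1}$ gives $z_{l+2}$.

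A *round* of length $k\ge0$ for the pair $(i,j)$ reflects $z_0,\dots,z_{k-1}$. It then rejects the reflection and the outside contraction of $z_k$, and shrinks toward its *centre* $v_0$. After relabelling, it has rotated the simplex by $k\theta$ and halved it. A round of length 0 is *plain*.

The sites of a round are its initial vertices and its trial points. Apart from the centre, they lie on the two spheres of radii $1$ and $\rho$ about it. Since $\rho>\frac12$, the spheres of successive rounds are disjoint.

A *gate* consists of $K$ successive rounds with the pairs given by the next lemma. In an *ideal gate*, the first $K_1$ rounds rotate by arbitrary real angles $\vartheta=(\vartheta_1,\dots,\vartheta_{K_1})$ and the others by the angle zero. Let $O(\vartheta)$ be the total rotation.

**Lemma 3.1.** *The numbers $K_1,K$ and the pairs can be chosen so that $\vartheta\mapsto O(\vartheta)$ is onto $SO(n)$ and, for infinitely many integers $q$, the following holds.*

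*(a) The angles $k\theta$, $0\le k<q$, are at least $\pi/q$ apart modulo $2\pi$.*

*(b) For every $\vartheta$ there is a gate with lengths at most $q-3$ whose angles are within $Cq^{-1/2}$ of the ideal ones and whose total rotation is within $Cq^{-3/2}$ of $O(\vartheta)$. Here $C$ depends only on $n$.*

*Proof.* The $J_{ij}$ with $i<j$ are multiples of the wedge products of $n$ independent facet normals, so they form a basis of $\mathfrak{so}(n)$. The product of their one-parameter groups contains a neighbourhood of the identity. A finite power of this product is $SO(n)$, which defines the first $K_1$ rounds.

Next choose a basis of $\mathfrak{so}(n)$ consisting of brackets $[J,J']$ of these generators. For each bracket add four rounds, with generators $J,J',-J,-J'$. Note that $J_{ji}=-J_{ij}$.

Let $q$ be the denominator of a continued-fraction convergent of $\theta/2\pi$. Then (a) holds, and the angles $k\theta$, $0\le k\le q-3$, are $O(1/q)$-dense [8]. The first $K_1$ rounds therefore realize $O(\vartheta)$ up to a factor $\exp(\sum u_a[J_a,J_a'])$ with $u_a=O(1/q)$.

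Choose available angles $s=q^{-1/2}+O(1/q)$ and $s'=u_aq^{1/2}+O(1/q)$. The four rounds for the index $a$ then give
$$e^{sJ_a}e^{s'J_a'}e^{-sJ_a}e^{-s'J_a'}=I+u_a[J_a,J_a']+O(q^{-3/2}).\qquad\square$$

Thus the error of a gate is much smaller than the distance between its sites.

### 3.2 Growth blocks

Expand the vertices cyclically, starting with $v_n$. With $a_{-i}=v_i$, the vertices $a_k$ and the rejected reflection points $r_k$ satisfy
$$a_{k+N}=\frac3n\sum_{i=1}^na_{k+i}-2a_k,\qquad r_k=\frac{a_k+2a_{k+N}}3. \tag{2}$$
We use (2) for all $k\in\mathbb Z$. A *growth block* consists of

1. $j_0$ plain rounds with worst vertex $v_1$;
2. $m$ cyclic expansions;
3. $s$ plain rounds, in which the newest vertex is the centre and the oldest is the worst.

**Lemma 3.2.** *There is $j_0$ such that, for all large $m$ and all $s\ge2$, the sites of a growth block are distinct. Moreover, the spheres of a preceding gate and of a following gate are pairwise disjoint and contain none of these sites.*

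*Proof.* Let $A$ be the affine map with $Aa_k=a_{k+1}$. It is $T_n(2)$ composed with a symmetry, so $A^{-1}$ is nonexpansive. The map $A^{-N}$ is the product of all the $T_j(\frac12)$. It is a strict contraction, because the facet normals span. Substitution in (2) shows that the fixed point $o$ of $A$ has the coordinates
$$b_j(o)=\tfrac2N\left(\tfrac{3j}n-1\right).$$

The characteristic polynomial of (2) vanishes at 1 and has derivative $-N/2$ there. It therefore has a root $\lambda>1$. Let $h$ be the affine function with $h(a_k)=\lambda^k$.

*The expansions.* The function $h$ separates the $a_k$ from each other, and likewise the $r_k$. If $r_k=a_j$, then $h$ gives $k<j<k+N$. This is impossible, since $r_k$ lies outside the simplex $a_k,\dots,a_{k+n}$.

*The beginning.* Use the frame in which the expansions start. The first $j_0$ rounds have the sites
$$v_0+2^i(z-v_0),\qquad 1\le i\le j_0,\quad z\in\{v_1,\dots,v_n,v_1^r,v_1^c\}.$$
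They satisfy $b_0\le0$ because $n\ge4$. They also satisfy $h<1$, because the centroid opposite $v_1$ has $h<(1+\lambda^{-1})/2$.

On the other hand, $h>1$ at $a_k$ for $k\ge1$ and at $r_k$ for $k\ge0$. By (2), $b_0(a_k)>0$ for $1\le k\le n$, so $b_0(r_k)>0$ for $-n\le k<0$. Hence all these sites are distinct.

*Choice of $j_0$.* Call $j$ *occupied* if some $A^kz$ with $z\in\{a_0,r_0\}$ has distance $2^j$ or $\rho2^j$ from $v_0$. We need $K$ consecutive unoccupied positive integers $j_0+1,\dots,j_0+K$.

Suppose there are none. Then any $5K$ consecutive positive integers contain two that are occupied with the same $z$ and the same type of radius. The distance $|A^kz-o|$ is nondecreasing in $k$ and doubles within a bounded number of steps. For large $j$, the two corresponding indices $k$ therefore differ by a bounded amount. Hence, for some fixed $z$, $l$ and $l'\ge1$, the sequence
$$u_k=|A^{k+l}z-v_0|^2-4^{l'}|A^kz-v_0|^2$$
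has infinitely many zeros with $k>0$.

By the Skolem–Mahler–Lech theorem [11], a real linear recurrence sequence with infinitely many zeros vanishes on an infinite arithmetic progression. Since $A$ is invertible, $u_k$ also vanishes on the backward extension of that progression. But $u_k\to(1-4^{l'})|o-v_0|^2\ne0$ as $k\to-\infty$, a contradiction.

*The end.* Use the frame in which the expansions end. In the Euclidean norm of the barycentric coordinates, for $k\le-N$,
$$\|a_k-o\|^2\le\|a_{-N}-o\|^2=\tfrac14-\tfrac3{4n}+\tfrac2N<\left(\tfrac12+\tfrac2N\right)^2 .$$
Hence the open convex set $\Omega=\{b_0<\frac12,\ b_n>-\frac12\}$ contains $o$, all $a_k$ with $k<0$, and all $r_k$ with $k<-N$. For large $m$ it also contains the first $j_0$ rounds and the preceding gate, since $A^{-m}$ maps them close to $o$. The remaining point $r_{-N}$ is interior to $\Delta$ and has $b_0=\frac12$.

The new sites of the last $s$ rounds are of three kinds: $v_n^r$ and $v_n^c$, which have $b_n\le-\frac12$; midpoints of edges at $v_0$; and points with $b_0>\frac12$. The spheres of the following gate also lie in $\{b_0>\frac12\}$. None of these meets $\Omega\cup\{r_{-N}\}$. $\square$

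### 3.3 Switches

For $\sigma\in\{0,1\}$ and $i\in\mathbb Z$, let $(\sigma,i)$ be the plain round of the simplex $v_\sigma+2^i(\Delta-v_\sigma)$ with centre $v_\sigma$ and pair $(n,n-1)$. A *switch* consists of the rounds $(\sigma,i)$ with $-1\le i\le J_\sigma$.

The rounds $(0,0)$ and $(1,0)$ have the same sites and form its *central round*. The switch has two entrances and two exits. The exit $\sigma$ is taken if $v_\sigma$ is the best vertex of the central round. The midpoint of $v_0v_1$ occurs in both rounds $(\sigma,-1)$ and counts as one site.

**Lemma 3.3.** *For suitable $J_0,J_1$, the sites of a switch are distinct. The spheres of the four adjacent gates are pairwise disjoint and contain none of these sites.*

*Proof.* All sites with $i\le0$ are within distance 1 of both $v_0$ and $v_1$. A non-centre site of $(\sigma,i)$ with $i\ge1$ has distance at least $2\rho>\sqrt2$ from $v_\sigma$ and satisfies $b_\sigma<b_{1-\sigma}$. The sites of $(\sigma,-1)$ other than the common midpoint satisfy $b_\sigma>b_{1-\sigma}$. Together with the nesting of rounds with a common centre, this proves that the sites are distinct.

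The outgoing spheres have radii at most $\frac14$, and every site other than their centre is farther from it.

Take $J_1=J_0+K+2$. The incoming spheres about $v_0$ then lie inside those about $v_1$. It remains to keep the sites of the rounds $(1,i)$ off the incoming spheres about $v_0$. An incidence would give
$$1+2^{i+1}\langle v_1-v_0,z-v_1\rangle+4^i|z-v_1|^2\in\{4^j,\rho^24^j\}$$
with $j>J_0$ and $z$ from a fixed finite set. All coefficients are rational. If $J_0$ is large, so are $i$ and $j$, and every term except 1 has positive 2-adic valuation. This is impossible. $\square$

## 4 Closed circuits

A *track* is an alternating sequence of gates and growth blocks that begins and ends with a gate. It is *ideal* if its gates are. It multiplies the frame on the right by an affine map. By relabelling after each growth block, we make the determinant of this map positive.

Let $G$ be the group of affine maps of determinant 1. An ideal track is *regular* if its map, as a function of its angles, has rank $\dim G$.

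**Lemma 4.1.** *Every affine map with determinant in $2^{\mathbb Z}$ is the map of an ideal track that contains three disjoint regular subtracks.*

*Proof.* Let $B$ be the map of a growth block followed by the $K$ halvings of a gate. Its determinant is $2^{m-n(j_0+s+K)}$, which can be any power of 2. Fix a choice with $\det B=1$.

We have $Bv_0\ne v_0$. If the linear part of $B$ were orthogonal, then $\lambda^n=2$. The characteristic equation would then give $\lambda-\lambda^{-1}=3/(2n)$, whereas $2\sinh(n^{-1}\ln2)<1.4/n$. So the linear part is not orthogonal.

Let $\mathcal K\cong SO(n)$ be the group of rotations about $v_0$, with Lie algebra $\mathfrak k$. Let $\Sigma\subset G$ be the semigroup generated by $\mathcal K$ and $B$. Let $\mathfrak a$ be the span of the spaces $\mathrm{Ad}(u)\mathfrak k$, $u\in\Sigma$. It is invariant under the group generated by $\Sigma$, and hence it is a subalgebra.

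The traceless symmetric matrices form an irreducible $SO(n)$-module, and the linear part of $B$ does not normalize $\mathfrak{so}(n)$. Therefore $\mathfrak a$ projects onto $\mathfrak{sl}(n)$.

Suppose that $\mathfrak a$ contains no nonzero translation. Then it is the graph of an $SO(n)$-equivariant map $\mathfrak{sl}(n)\to\mathbb R^n$ that vanishes on $\mathfrak{so}(n)$. This map is zero, since the irreducible complement has dimension greater than $n$. Invariance under $B$ then forces $Bv_0=v_0$, a contradiction. Thus $\mathfrak a$ contains all translations and is the Lie algebra of $G$.

Among all product maps $(O_0,\dots,O_L)\mapsto O_0BO_1\cdots BO_L$, take a point of maximal rank. Appending factors cannot enlarge the image of the differential. The left translate of that image to the identity therefore contains every $\mathrm{Ad}(u)\mathfrak k$. So the rank is $\dim G$, and $\Sigma$ has interior points. By Sard's theorem, regular tracks exist.

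The interior of $\Sigma$ is stable under multiplication by $\Sigma$ on either side. By the singular value decomposition, it contains an element $g$ whose linear part is a signed cyclic permutation times a diagonal matrix. Then $g^{2n}$ is a translation. Multiplying it by a conjugate under $\mathcal K$ that translates in the opposite direction shows that the identity is an interior point. Since $G$ is connected, $\Sigma=G$.

Now join three regular tracks by growth blocks. Adjust the determinant by one more block, and complete the track by an element of $\Sigma$. $\square$

Write the points of $\mathbb R^n$ as $(x,y)\in\mathbb R^{n-1}\times\mathbb R$, and put $D(x,y)=(x,y/2)$. Let $S_i$, $i\in\mathbb Z$, be frames with
$$S_{i+M}=DS_i,\qquad \det(S_i^{-1}S_{i+1})\in2^{\mathbb Z}.$$
Place a switch at each $S_i$. Join its exit $\sigma$ to the entrance $\sigma$ of the next switch by a track from Lemma 4.1, periodically in $i$. We call the result an *ideal circuit*.

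Its *objects* are the sites of the switches and growth blocks and, for each round of a gate, the circle on which the pair moves, the resting vertices other than the centre, and the contraction point. The centre of a gate is a single object shared by its two neighbours.

**Lemma 4.2.** *After an arbitrarily small change of the angles and of the frames, the circuit has the following properties.*

*(a) Objects that are not related by a power of $D$ have disjoint $x$-projections. The plane of every circle projects injectively.*

*(b) The points $S_1(v_0+2^i(z-v_0))$, with $i\ge1$ and $z\in\{v_1,\dots,v_n,v_n^r,v_n^c\}$, lie neither in $\{y=0\}$ nor on any object from the central round of switch 1 onward.*

*Proof.* Keep the determinants of the frames fixed. The nearby circuits form a manifold. If one regular subtrack is selected in each track, the frames $S_1,\dots,S_M$ and all angles outside these subtracks are free parameters on it.

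Fix two objects, and select subtracks that contain neither. When these subtracks are deleted, the circuit falls into trees, each containing one switch. It suffices to prove disjointness for almost all values of the free parameters.

Suppose first that the objects belong to switches that differ modulo $M$. Then one can be translated independently of the other. Their projections have dimension at most 1 in $\mathbb R^{n-1}$, and $n-1\ge3$. So they are disjoint for almost every translation.

Otherwise, apply a power of $D$ to put them in the same tree. We show that they are disjoint in $\mathbb R^n$ for almost all angles, by induction on the number of gates strictly between them. If there is none, Section 3 applies.

If there is such a gate, its centre belongs to both of its neighbours. By induction, we may therefore assume that neither object contains this centre. The gate rotates one object relative to the other. Their radial projections have dimension at most 1 in a sphere of dimension at least 3, so almost every rotation separates them. Since $O(\vartheta)$ is analytic and onto, so does almost every $\vartheta$.

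The secant directions of the union of two disjoint objects form a set of dimension at most $2<n-1$. For almost every frame of the switch, the $y$-axis is not among them. This proves (a).

For (b), regard these points as further sites of switch 1, and ignore its incoming tracks. The first two paragraphs of the proof of Lemma 3.3 hold for all $i\ge1$, so the arguments above apply. The remaining cases are the hyperplane $\{y=0\}$ and the objects in the trees of the switches $1+kM$, $k\ge1$. A vertical translation of $S_1$ moves the points vertically relative to these sets, and only countably many translations produce an incidence. $\square$

## 5 Non-convergence from an open set of simplices

Call a run *trapped* if its simplices are bounded, their diameters are bounded away from zero, the best vertex does not converge, and no accumulation point of the vertices is critical.

**Theorem 5.1.** *For every $n\ge4$ there are a polynomial $f$ on $\mathbb R^n$ and a nonempty open set $U$ of nondegenerate simplices such that every NM run from $U$ is trapped. The only critical point of $f$ is its nondegenerate global minimizer. The values at all vertices tend to $0$, whereas $\min f=-\frac14$.*

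By affine invariance, $U$ can be placed around any prescribed nondegenerate simplex.

*Proof.* **Step 1: sensors.** Fix a frame $S$. Let $\tau_H$ be the translation by $H$ in the $y$-direction, where $H$ is a large even integer.

A *sensor* consists of an orientation-preserving relabelling of $\tau_HS$ and a vector $w\in\{0,e_1,\dots,e_{n-1}\}$. If $P$ and $Q$ are its vertices with labels 0 and 1, it defines a linear functional on affine vector fields $V=(V_x,V_y)$:
$$\ell(V)=\frac{V_y(P)}{y_P}-\frac{V_y(Q)}{y_Q}+w\cdot V_x(P). \tag{3}$$
The common kernel of these functionals is spanned by the field $(0,y)$, which has trace 1. Hence there are $d=\dim G$ sensors $\ell_1,\dots,\ell_d$ and trace-free fields $W_1,\dots,W_d$ with $\ell_a(W_b)=\delta_{ab}$.

Put $\|V\|=\max_a|\ell_a(V)|$, and let $|V|$ be any norm. Conjugation by $D$ fixes $(0,y)$. So there are constants $C_0\ge1$ and $C_1$ with
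$$\|D^{-1}VD\|\le C_0\|V\|,\qquad |V|\le C_1(\|V\|+|\operatorname{tr}V|). \tag{4}$$
Choose $J$ with $4C_02^{-J}\le1$.

**Step 2: the ideal circuit.** One period consists of the following frames:

- $S_1=\tau_HS$;
- $J$ repetitions of the $d$ sensor frames;
- $\tau_hDS$ for $h=H,H-1,\dots,H/2+1$.

The next frame is $\tau_{H/2}DS=DS_1$. Switches other than the sensors are called idle and have $w=0$.

Each track can be chosen as a vertical translate, by at least $H/2$, of a member of a finite family that depends neither on $H$ nor on $J$. We therefore fix $H$ first, so large that $y>1$ on all objects of this period.

Now apply Lemma 4.2, with a change so small that this inequality persists and the perturbed functionals (3) satisfy
$$|\ell'(V)-\ell_a(V)|\le2^{-J}\|V\|. \tag{5}$$
This is possible because they still vanish on $(0,y)$. From now on, constants may depend on this circuit, but not on $q$.

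**Step 3: the actual circuit.** Take a large $q$ from Lemma 3.1, and put $\eta=q^{-5/4}$. To the exit $\sigma$ of sensor $a$ in repetition $\nu\in\{1,\dots,J\}$, assign the correction
$$Y=(-1)^\sigma2^{-\nu}\eta\,W_a .$$
At idle switches put $Y=0$.

By regularity, a change of the angles by $O(\eta)$ makes the track lead to $e^YS_{i+1}$ instead of $S_{i+1}$. Replace its ideal gates by the gates of Lemma 3.1. The result is a finite sequence of NM operations that leads from $S_i$ to $\gamma S_{i+1}$, where
$$\gamma=I+Y+o(\eta),\qquad\det\gamma=1. \tag{6}$$

As *nominal sites*, take the sites of the switches at the frames $S_i$ and the remaining sites of these sequences. As $q\to\infty$, they approach the corresponding objects. By Lemmas 3.1(a) and 4.2(a), the $x$-projections of the nominal sites of one period are at least $c/q$ apart, for some $c>0$.

**Step 4: the polynomial.** Choose $1=c_1>\dots>c_{M+1}=\frac12$, and assign a level $F(z)$ to each nominal site as follows.

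- The vertices $P,Q$ of switch $i$ have level $c_i$.
- Along each track, the reflection and expansion points of the growth blocks have strictly decreasing levels, in the order of evaluation. These levels start below $c_i$ and end with $c_{i+1}$. The last of these points is the vertex $P$ or $Q$ of the next switch.
- In the first round after the expansions, the reflection point has a level strictly between those of the two worst vertices.
- In any other round, of length $k$, the points $z_0,\dots,z_{k+1}$ have equally spaced levels decreasing from 4 to 3. The level of $z_{k+2}$ is midway between those of $z_k$ and $z_{k+1}$. Resting vertices that have no level yet get level 2.
- All contraction points have level 5.

Extend the levels by $F(Dz)=F(z)/2$. By the rules of Section 2, they force exactly the prescribed steps. Each comparison that determines a step has a margin of at least $c/q$, except the comparison of $P$ with $Q$ at a switch.

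The balls of radius $q^{-9/8}$ about the $x$-projections of the sites of one period are disjoint. On the ball of $z$ put $p_0(x)=F(z)/y_z$. If $z$ is the vertex $P$ of a switch, multiply this by $1+w\cdot(x-x_P)$.

Approximate $\sqrt{p_0}$ by a polynomial, square it, and add a small positive constant. This gives a polynomial $p$ with $\inf p>0$ and $|p-p_0|\le\eta^2$ on the balls. Define
$$f(x,y)=u+u^2(1+|x|^2),\qquad u=y\,p(x). \tag{7}$$
The map $(x,y)\mapsto(x,u)$ is a diffeomorphism. The only critical point is therefore $x=0$, $u=-\frac12$, which is a nondegenerate global minimizer with value $-\frac14$.

Choose $k_0$ such that, near the sites of one period,
$$|2^kf(D^k(x,y))-y\,p_0(x)|=O(\eta^2)\qquad\text{for all }k\ge k_0. \tag{8}$$

**Step 5: the feedback.** Suppose that the current frame is $D^kgS_1$ with $k\ge k_0$, $g=I+V$, and
$$\|V\|\le\eta,\qquad|\det g-1|\le\eta,\qquad|V|\le3C_1\eta. \tag{9}$$
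We show that one period later the frame has the same form, with $k+1$ in place of $k$. By affine invariance, we may remove the factor $D^k$ and use (8).

A period contains $M$ tracks, so $|V|=O(\eta)$ throughout it. Each evaluated point is then within $O(\eta)$ of its nominal site, and its value is within $O(\eta)$ of its level. Since $\eta=o(1/q)$, the method performs the prescribed steps. By (6), each track replaces $g$ by $g\gamma$, and hence $V$ by $V+Y+o(\eta)$.

At sensor $a$, the value at $gP$ minus the value at $gQ$ is $c_i\ell'(V)+O(\eta^2)$. As long as $\|V\|\le2\eta$, (5) shows that the correction has the sign opposite to $\ell_a(V)$ whenever
$$|\ell_a(V)|>\delta:=2^{1-J}\eta+o(\eta).$$
Consequently, the bound $|\ell_a(V)|\le2^{1-\nu}\eta+\delta$ before this correction gives
$$|\ell_a(V)|\le2^{-\nu}\eta+\delta+o(\eta)$$
after it. This also holds if $|\ell_a(V)|\le\delta$, whichever exit is taken. The other coordinates $\ell_b(V)$ change by $o(\eta)$.

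It follows that $\|V\|\le2\eta$ throughout, and that the period ends with $\|V\|\le3\cdot2^{-J}\eta+o(\eta)$. The frame is then
$$D^kgDS_1=D^{k+1}(D^{-1}gD)S_1.$$
By (4), the new deviation has seminorm at most $\frac34\eta+o(\eta)$. The determinant has not changed, so the trace of the deviation is at most $\eta+O(\eta^2)$ in absolute value. The second inequality in (4) restores (9).

For a fixed large $q$, condition (9) therefore persists forever. It holds on a neighbourhood $U$ of $D^{k_0}S_1$.

The resulting runs are bounded and satisfy $y\to0$. The vertices of each simplex project into different balls, so the diameters are bounded away from zero. The best vertex visits different balls in every period, so it does not converge. Finally, on $\{y=0\}$ we have $f=0$ and $\partial_yf=p>0$. $\square$

## 6 Non-convergence from every starting point in a ball

The set $U$ is very small compared with its simplices. We now let the method enlarge the simplex until all starting points lie in one copy of $U$.

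**Theorem 6.1.** *Let $n$ be divisible by 4, let $S$ be a nondegenerate simplex, and let $R>0$. There is $f\in C^\infty(\mathbb R^n)$ with bounded level sets such that the NM run from $x^0+S$ is trapped for every $|x^0|\le R$.*

*Proof.* We construct one finite sequence of steps that all these runs follow.

**Step 1: a linear phase.** Run the method from $S$ on a nonzero linear function $L$. All translates of $S$ perform the same steps. Let $\omega_k^2$ be the moment of inertia of the values of $L$ at iteration $k$.

We have $L(x_w)-L(x_c)\ge c\,\omega_k$, and only reflections and expansions occur. A reflection preserves $\omega_k$ and the best value, and lowers the sum of the values by at least $c\,\omega_k$. So expansions occur at bounded intervals. By (1), $\omega_k$ grows geometrically.

Stop at an index $k$ just after an expansion, and put
$$t=(L-L(\text{best vertex}))/\omega_k.$$
Pass to a subsequence of such $k$ along which $t$ converges at each vertex and, for every $j$, at the $j$th last evaluated point. We call these limits *numbers*.

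The best vertex has the number 0, and the numbers of all earlier points are bounded away from 0. By the geometric growth of $\omega_k$, these numbers converge to their supremum as $j\to\infty$. Their closure $Z\subset(0,\infty)$ is thus compact, countable and well-ordered. Moreover, the values of $t$ at all earlier points approach $Z$ uniformly as $k\to\infty$.

**Step 2: forcing shrinks.** We continue the run by ranking each point according to its number. The number 0 gets a constant lowest level. Points with numbers in $Z$ come next and are compared by $L$. All other numbers get one constant highest level. Passing to further subsequences, we may assume that the steps do not depend on $k$.

No expansion occurs, and every non-shrink step replaces a number by one of strictly lower rank. To see the latter when the worst number lies in $Z$, note that it is then the largest number of the simplex, so no trial point has the same number.

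The ranks are well-ordered, so infinitely many shrinks occur. By (1), all numbers tend to 0. Eventually only the number 0 can be accepted, and this can happen only finitely often. From then on every step is a shrink. The numbers of the vertices are never all zero, since the operations are invertible.

**Step 3: producing new numbers.** Choose a $\mathbb Q$-linear map $\pi:\mathbb R\to\mathbb Q$ that does not vanish at all the current vertices, and put $\mu(t)=|\pi(t)|_2$. Shrinks double $\mu$. So there are arbitrarily late evaluations at which $\mu$ exceeds all its values since the start of Step 2. Such a *record* number is new, and we are free to choose its level. We change the ranking at one very late record.

We first arrange that a reflection point sets a record. If a contraction point sets one, give it the lowest level, so that it is accepted. If a shrink sets one, consider the vertices with the maximal value $\mu_*$ of $\mu$. Rank them lowest if the sum of the numbers of all vertices has $\mu=\mu_*$, and highest otherwise. In each case the sum over the $n$ best vertices has $\mu=\mu_*$. Since $|2/n|_2\ge2$, the next reflection point sets a record.

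Whenever a reflection point sets a record, $\mu$ is twice as large at the expansion point. Rank these two numbers below all others, so that the expansion is accepted.

From now on, as long as the newest vertex is not the next one replaced, each reflection point and each expansion point sets a new record. We can therefore choose levels that force the following steps:

1. the $n$ vertices other than the best are reflected once each, in their current order;
2. the last two are reflected alternately $j$ more times;
3. $m$ cyclic expansions are performed.

In parts 1 and 2, take levels between that of the best vertex and those of the other old vertices. The alternating points get decreasing levels above the resting ones. In part 3, take decreasing levels below all previous ones. Since the record was late, the numbers in parts 1 and 2 have absolute value less than $\min Z$.

Append the final $s$ plain rounds of a growth block. All their new sites have larger $\mu$ than the newest vertex $a$. Indeed, $\mu$ is at least $2\mu(a)$ at the two trial points of the first round. Also $\mu(z-a)\ge\mu(a)$ for every site $z\ne a$ of that round, and each shrink doubles this quantity.

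Each new number in part 3 or in the final rounds has the form $\beta_0+\beta_1\cos j\theta+\beta_2\sin j\theta$. It is not constant in $j$, since its $\mu$-value tends to infinity with $j$. The set $Z$ is closed and countable, and the angles $j\theta$ are dense. Hence, for any finitely many pairs $(m,s)$, some $j$ keeps all these numbers outside $Z$.

**Step 4: entering the trap.** Let $\mathcal T$ be the closure of the set of points evaluated by the runs from $U$ in Theorem 5.1. Place an affine copy of $\mathcal T$ so that $D^{k_0}S_1$ becomes the frame reached after the $s$ final rounds. By Lemma 4.2(b), and because $q$ is large, $\mathcal T$ has positive distance from the non-centre sites of these rounds.

Let $m_0$ be large, and choose $j$ for all $m\in\{m_0+1,\dots,m_0+N\}$. The vertices created at these $N$ times form one simplex. For one such $m$, therefore, the newest vertex $a$ satisfies $|t(a)|\ge c_n\omega$, where $\omega^2$ is the current moment of inertia of the numbers.

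The map $A^{-N}$ is a strict contraction, so $\omega\to\infty$ as $m_0\to\infty$, uniformly in $j$. All numbers before part 3 stay bounded. In the frame at the end of part 3, a ball about $a$ whose radius depends only on $n$ is therefore separated by $t$ from all points evaluated before part 3.

Fix $s$, before choosing $m_0$, so large that $\mathcal T$ lies in this ball and in $\{b_0>\frac34\}$. By the last part of the proof of Lemma 3.2, the set $\mathcal T$ and the new sites of the final rounds are separated from each other and from the other sites of part 3. In this frame, the separation is bounded below independently of $m$, $j$ and $k$.

The number of contractions and shrinks is fixed, and no other step decreases the smallest singular value of the frame. This singular value therefore tends to infinity with $m_0$, uniformly in $j$ and $k$. Choose $m_0$ so large that these separations exceed $2R$ in $\mathbb R^n$, and that all translates of the final simplex by $|x^0|\le R$ lie in the copy of $U$. Then choose $j$ and $m$.

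Finally, take $k$ so large that the remaining separations, which are given by $t$, also exceed $2R$. Here all points with numbers in $Z$, including the earlier points of the linear phase, form a single group.

On the balls of radius $R$ about this group, let $f$ be $L$ plus a constant. On the balls about the other evaluated points outside $\mathcal T$, let $f$ be constant, following the chosen ranking. In the final rounds, use the order of levels from Section 5. Near $\mathcal T$, let $f$ be the affine copy of (7), and take all the preceding values larger than its values there.

These prescriptions concern disjoint compact sets, so they extend to a $C^\infty$ function with bounded level sets. Every run performs the constructed steps and enters the copy of $U$. $\square$

Thus non-convergence can have probability one for any given compactly supported distribution of the starting point. For a Gaussian starting point, as in the experiments of [7], its probability can be made arbitrarily close to one.

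## 7 Almost sure convergence under evaluation errors

Now let each evaluation return $f(z)+\xi$. The errors $\xi$ are independent and have a common continuous distribution function, and each vertex keeps its observed value. Premature collapse of the simplex under noise was studied by Barton and Ivey [1].

**Theorem 7.1.** *Let $n\ge1$, and let $f$ be bounded and Borel measurable. Almost surely, $\Phi_k\to0$ exponentially and all vertices converge to a common limit.*

*Proof.* Fix $\varepsilon>0$. Call an evaluation exceptional if its result lies outside $[-\Lambda,\Lambda]$ or within $\delta$ of a stored value. For suitable $\Lambda,\delta>0$, this has conditional probability at most $\varepsilon$. By the strong law for bounded martingale differences, the iterations with an exceptional evaluation almost surely have upper density at most $(n+2)\varepsilon$.

Any other expansion lowers the best value by at least $\delta$, to a number in $[-\Lambda,\Lambda]$. This can happen only finitely often. As $\varepsilon$ is arbitrary, the expansions have density zero.

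Clip the stored values to $[-\Lambda-\delta,\Lambda+\delta]$. No non-shrink iteration increases their sum, and one without exceptional evaluations lowers it by at least $\delta$. Only boundedly many of the latter can occur without a shrink. Taking $(n+2)\varepsilon<1$ shows that the shrinks have positive lower density.

By (1), an expansion multiplies $\Phi$ by at most 4, and a reflection or contraction by at most 1. Hence $\Phi_k\to0$ exponentially. By [7, Theorem 4.5], the condition $\sum_k\sqrt{\Phi_k}<\infty$ implies convergence to a common limit. $\square$

The theorem does not assert that the limit is critical.

## 8 Conclusions

The almost sure convergence found in random models of the NM method holds for bounded objectives when the randomness enters through the function values. It can fail when the randomness enters only through the start, even for a polynomial with a single critical point.

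Several questions are not settled here:

1. whether Theorem 5.1 holds for $n=2,3$, and Theorem 6.1 for all $n$;
2. whether trapped runs can persist under all small perturbations of $f$, since our proof uses a level set that contains a hyperplane;
3. whether a random start gives almost sure convergence of the vertices for smooth strongly convex functions in every dimension, since our construction relies on shrinks, which do not occur for such functions [10].
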